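# Decentralized Secure Aggregation with User Dropouts When the Network Delivers Only Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-round decentralized secure aggregation over a network that delivers only the sum of the messages sent in each round, as all-reduce and over-the-air computation do. Of the $K$ users, at least $U$ survive. Each user may collude with $T$ others, and security must hold even if every individual message is exposed. Let $D=K-U$ and $G=U-T-1\ge1$. We show that the rates $R_1=1$ and $R_2=1+\min\{T,D\}/G$ are achievable. With zero error and zero leakage, this pair is exactly optimal among all schemes, linear or not, whose second-round messages have the least possible entropy. Among unrestricted schemes, the second-round rate is always optimal within a factor $O(\log(2+\min\{T,D\}/G))$, and its excess over one is asymptotically optimal when $T/(D\log(2+D/G))\to\infty$. A four-user example in characteristic two shows that the formula is not always exact for unrestricted schemes.

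## I. Introduction

Secure aggregation lets users add their private inputs, such as model updates in federated learning, while exposing only the sum [2]. Zhao and Sun [3] found its information-theoretic limits when a server collects the inputs and users may drop out. LightSecAgg [4] reaches those limits with short keys. Decentralized secure aggregation (DSA) [5] removes the server, so every user has to decode.

Li et al. [1] recently settled DSA with dropouts over broadcast channels. Two rounds suffice when $U>T+1$, and the optimal rates are $1$ and $1/(U-T-1)$. Neither rate involves $K$. However, these are rates per transmitter, and each survivor receives the messages of all the others separately.

Serverless systems commonly avoid this reception cost by letting the network add the messages, through all-reduce [6] or superposition on a shared channel [7]. The first round of [1] already fits such a network, because a decoder needs only the sum of the masked inputs. The second round does not. Its messages are secret shares, and the coefficients that combine them depend on who survives that round, which no sender knows when it transmits. Giving each user its own coordinates solves the problem at rate $K/(U-T-1)$.

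This paper asks how long the second-round messages must be when only their sum is delivered. We know of no earlier treatment of this question. The relays in [8] and the server in [9] receive individual messages. Secret sharing with reconstruction by additions is studied in [10], [11], but there the decoder holds the individual shares and chooses what to add after seeing who is present.

Our keys and first round are those of [1], [4]. One of our decoders is the syndrome computation of Reed–Solomon erasure decoding [12]. The other uses an extreme-degree argument for determinants, in the spirit of [13]. Our logarithmic converse adapts Csirmaz's chain argument [14].

### A. Summary of Contributions

- We achieve the second-round rate $1+\min\{T,D\}/G$, compared with $1+(T+1+D)/G$ for separate coordinates. No additional key is needed.
- We prove that this rate is exactly optimal among schemes whose messages have the minimum entropy $L/G$, where $L$ is the input length. The proof shows that, when $T\ge1$ and exactly $U$ users remain, each of them learns the *unsent* second-round messages of the others.
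- For arbitrary schemes, we prove a converse that is tight within a logarithmic factor. It is asymptotically exact when $T$ exceeds $D$ by more than a logarithmic factor.
- We give a four-user scheme that beats the formula by using messages of higher entropy.

## II. Problem Statement

User $k\in[K]$ holds an input $W_k$ and a key $Z_k$. The inputs are independent and uniform on $\mathbb F_q^L$. The keys take finitely many values, may be arbitrarily correlated, and are independent of the inputs. Write $V_k=(W_k,Z_k)$. A set used as a subscript of $V,W,X$ or $Y$ denotes a tuple. Entropies are in $q$-ary units. We assume $T\ge0$ and $T+1<U\le K-1$, and put
$$D=K-U,\qquad G=U-T-1,\qquad m=\min\{T,D\}.$$

**First Round:** User $k$ sends $X_k\in\mathbb F_q^{L_X}$, a function of $V_k$. An arbitrary set $\mathcal U_1$ of at least $U$ users survives. Its members learn $\mathcal U_1$ and $\sum_{k\in\mathcal U_1}X_k$.

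**Second Round:** User $k\in\mathcal U_1$ sends $Y_k^{\mathcal U_1}\in\mathbb F_q^{L_Y}$, a function of $V_k$. An arbitrary set $\mathcal U_2\subseteq\mathcal U_1$ of at least $U$ users survives. Its members learn $\mathcal U_2$ and $\sum_{k\in\mathcal U_2}Y_k^{\mathcal U_1}$.

**Correctness:** For all such sets and all $u\in\mathcal U_2$,
$$H\Big(\sum_{k\in\mathcal U_1}W_k\;\Big|\;\sum_{k\in\mathcal U_1}X_k,\ \sum_{k\in\mathcal U_2}Y_k^{\mathcal U_1},\ V_u\Big)=0.\tag{1}$$

**Security:** For every $\mathcal U_1$ and every coalition $\mathcal B$ with $1\le|\mathcal B|\le T+1$,
$$I\Big(W_{[K]};\ X_{[K]},\{Y_k^{\mathcal U_1}\}_{k\in\mathcal U_1}\;\Big|\;\sum_{k\in\mathcal U_1}W_k,\ V_{\mathcal B}\Big)=0.\tag{2}$$

*Remark 1 (Exposure of Individual Messages).* Constraint (2) is the one in [1], including the delayed messages of dropped users. The network is not trusted to hide the summands, since an all-reduce participant may see them and a wireless receiver may separate them. Only correctness has changed, so each of our schemes is also a broadcast scheme. By [1, Theorem 1], broadcast schemes require $L_X\ge L$, and none exists for $U\le T+1\le K-2$. Both facts therefore hold here.

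**Rates:** Let $R_1=L_X/L$ and $R_2=L_Y/L$. Let $R_2^*$ be the infimum of $R_2$ over all $L$ and all schemes satisfying (1) and (2).

Call a scheme *broadcast-optimal* if $H(Y_k^{\mathcal U_1})\le L/G$ for all $k$ and $\mathcal U_1$. No smaller bound can be met, by (8) below. Such a scheme keeps the optimal second-round message size of [1] and may embed the messages in $\mathbb F_q^{L_Y}$ in any way. Its keys are unrestricted. Let $\mathcal R_{\rm b}^*$ be the closure of the rate pairs of broadcast-optimal schemes.

## III. Main Result

**Theorem 1.** *For every $q$ and all $K,U,T$ as above, the rate region of broadcast-optimal schemes is*
$$\mathcal R_{\rm b}^*=\Big\{(R_1,R_2):\ R_1\ge1,\ \ R_2\ge1+\frac{\min\{T,K-U\}}{U-T-1}\Big\}.$$

**Theorem 2.** *Consider unrestricted schemes. If $T=0$, then $R_2^*=1$. If $T\ge1$ and $\mu=\lfloor m/G\rfloor$, then*
$$\max\Big\{1+\frac1{2\lceil G/m\rceil},\ \frac{\mu}{1+\lceil\log_2(\mu+1)\rceil}\Big\}\le R_2^*\le1+\frac mG.\tag{3}$$
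*Moreover, along any sequence of parameters with $T/(D\log_2(2+D/G))\to\infty$,*
$$R_2^*-1=(1-o(1))\,\frac DG.\tag{4}$$

**Theorem 3.** *If $q$ is even and $(K,U,T)=(4,3,1)$, then $3/2\le R_2^*\le13/7$. Broadcast-optimal schemes need $R_2\ge2$ for these parameters.*

We draw three conclusions.

*1) Only the smaller threat is paid for:* Separate coordinates pay for both collusion and dropouts, whereas Theorem 1 pays for one of them. For $K=1000$, $U=995$ and $T=989$, the second-round rate falls from $200$ to $2$.

*2) Role of decentralization:* A coalition has $T+1$ members, yet the formula contains $T$, because each decoder already holds one share. In particular, without collusion there is no excess rate for any permitted number of dropouts. The converse also uses decentralization, since it compares two users that must decode from the same partial sum.

*3) Unrestricted schemes:* By (3), $R_2^*\to1$ if and only if $m/G\to0$, and $R_2^*$ stays bounded if and only if $m/G$ does. For $1\le m\le G$, the excess $R_2^*-1$ is determined within a factor of four. We do not determine $R_2^*$ exactly in general, and Theorem 3 shows that it can be smaller than $1+m/G$.

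## IV. Achievability Proofs

We may work over a finite extension $\mathbb F$ of $\mathbb F_q$, since grouping symbols changes neither addition nor rates. Fix distinct $a_1,\dots,a_K\in\mathbb F$ and put $\lambda_k=\prod_{j\ne k}(a_k-a_j)^{-1}$. Lagrange interpolation gives
$$\sum_{k\in[K]}\lambda_ka_k^d=\begin{cases}0,&0\le d<K-1,\\1,&d=K-1.\end{cases}\tag{5}$$

### A. Example 1: $K=4$, $U=3$, $T=1$

Inputs are single symbols of $\mathbb F$. For each $i$, draw a uniformly random polynomial $F_i$ of degree at most two, and let $N_i$ be its coefficient of $z^2$. User $k$ holds $N_k$ and $F_1(a_k),\dots,F_4(a_k)$. With $F=\sum_{i\in\mathcal U_1}F_i$, it sends
$$X_k=W_k+N_k,\qquad Y_k^{\mathcal U_1}=\lambda_kF(a_k)\,(1,a_k).$$

Suppose that User 3 is missing from $\mathcal U_2$, and let $(s_0,s_1)$ be the delivered sum. By (5),
$$s_1-a_3s_0=\sum_{k=1}^4\lambda_k(a_k-a_3)F(a_k)=\sum_{i\in\mathcal U_1}N_i .$$
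The missing term could be added because its coefficient is zero. The same computation works if another user, or nobody, is missing. Each survivor removes the aggregate mask, and $R_2=2$.

### B. General Scheme for Arbitrary $K,U,T$

A *private linear sharing* is a family of linear maps $Q_k(N,S)$, $k\in[K]$, with the following property. For each $\mathcal B$ with $|\mathcal B|\le T+1$, there is a linear map $\rho$ such that $Q_k(N,\rho(N))=0$ for all $N$ and all $k\in\mathcal B$. The next lemma is the security argument behind [1], [4], in the form we need.

**Lemma 1.** *Given a private linear sharing, draw independent uniform $(N_i,S_i)$ for $i\in[K]$. Let $Z_k=(N_k,\{Q_k(N_i,S_i)\}_{i\in[K]})$ and $X_k=W_k+N_k$. Let $Y_k^{\mathcal U_1}$ be any function of $\sum_{i\in\mathcal U_1}Q_k(N_i,S_i)$. Then (2) holds.*

*Proof.* Take two input tuples $w,w'$ that agree on $\mathcal B$ and have the same sum over $\mathcal U_1$. Put $\Delta_i=w_i-w_i'$. Replace $w$ by $w'$, and replace each $(N_i,S_i)$ by $(N_i+\Delta_i,S_i+\rho(\Delta_i))$. This is a bijection of the key randomness that preserves $X_{[K]}$ and $Z_{\mathcal B}$. It also preserves $\sum_{i\in\mathcal U_1}(N_i,S_i)$, and hence every second-round message. The coalition's view thus has the same law under $w$ and $w'$. ∎

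Take inputs in $\mathbb F^G$. Let $F_i$ be the polynomial of degree at most $U-1$ whose top $G$ coefficients are $N_i$ and whose other $T+1$ coefficients are $S_i$. Set $Q_k(N_i,S_i)=F_i(a_k)$. This sharing is private, because the low coefficients can be chosen by interpolation to make the polynomial vanish at any $T+1$ points.

**First round:** User $k$ sends $X_k=W_k+N_k$.

**Second round:** With $F=\sum_{i\in\mathcal U_1}F_i$, User $k$ sends $F(a_k)\mathbf h_k$ for a public vector $\mathbf h_k$.

*Correctness:* It suffices to recover the top $G$ coefficients of $F$, which form $\sum_{i\in\mathcal U_1}N_i$. We give two choices of $\mathbf h_k$.

*Choice I, of length $D+G$.* Let $\mathbf h_k=\lambda_k(1,a_k,\dots,a_k^{D+G-1})^\top$. The decoder picks a monic polynomial $p$ of degree $D$ that vanishes at $a_j$ for all $j\notin\mathcal U_2$. For $0\le i<G$, a linear combination of the delivered coordinates gives
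$$\sum_{k\in\mathcal U_2}\lambda_ka_k^ip(a_k)F(a_k)=\sum_{k\in[K]}\lambda_ka_k^ip(a_k)F(a_k).$$
Write $F=\sum_df_dz^d$. By (5), the right side is $f_{U-1-i}$ plus a known combination of the $f_d$ with $d>U-1-i$. This triangular system yields the top $G$ coefficients.

*Choice II, of length $T+G=U-1$.* Take the $a_k$ in a field $\mathbb F_0\supseteq\mathbb F_q$, and let $\mathbb F=\mathbb F_0(\xi)$ have degree $KU$ over $\mathbb F_0$. Put $\mathbf a_k=(1,a_k,\dots,a_k^{U-2})^\top$ and $\mathbf h_k=\xi^k\mathbf a_k$.

User $u$ knows $F(a_u)$ and writes $F(z)=F(a_u)+(z-a_u)P(z)$. After subtracting the known part, it holds the coefficient vector of $P$ multiplied by the matrix
$$\sum_{k\in\mathcal U_2\setminus\{u\}}\xi^k(a_k-a_u)\,\mathbf a_k\mathbf a_k^\top .$$
By the Cauchy–Binet formula, the determinant of this matrix is
$$\sum_{\mathcal I\subseteq\mathcal U_2\setminus\{u\},\ |\mathcal I|=U-1}\xi^{\sum_{k\in\mathcal I}k}\ \det[\mathbf a_k]_{k\in\mathcal I}^{\,2}\ \prod_{k\in\mathcal I}(a_k-a_u).$$
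This is a polynomial in $\xi$ over $\mathbb F_0$ of degree less than $KU$. Its lowest power comes only from the $U-1$ smallest indices and has a nonzero coefficient. The determinant is therefore nonzero, and User $u$ recovers $F$.

*Rate:* The shorter choice gives $R_1=1$ and $R_2=1+m/G$. Each second-round message is a function of one symbol of $\mathbb F$, so the scheme is broadcast-optimal.

*Security:* Lemma 1 applies.

This proves the achievability parts of Theorems 1 and 2.

### C. Example 2: Beating the Formula for $K=4$, $U=3$, $T=1$

Let $q$ be even, and let $\mathbb F$ contain $\mathbb F_4=\{0,1,\theta,\theta^2\}$. We combine two kinds of layers, each with fresh randomness.

*Layer A* shares one symbol $\sigma$ using uniform $r_1,\dots,r_4$. User $k$ sends $r_k$. The shares are
$$\begin{aligned}
Q_1&=(r_1,\ r_3+r_4+\sigma,\ r_2+r_4+\theta\sigma,\ r_2+r_3+\theta^2\sigma),\\
Q_2&=(r_2,\ r_3+r_4+\sigma,\ r_1+r_4+\theta\sigma,\ r_1+r_3+\theta^2\sigma),\\
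Q_3&=r_3,\qquad Q_4=(r_4,\ r_1+r_2+\theta\sigma).
\end{aligned}$$
The layer is private. For the pairs $12,13,14,23,24,34$, the shares of the pair vanish when $(r_1,\dots,r_4)$ is $\sigma$ times, respectively,
$$(0,0,\theta^2,\theta),\ (0,\theta^2,0,1),\ (0,\theta,1,0),\ (\theta^2,0,0,1),\ (\theta,0,1,0),\ (\theta,0,0,0).$$

There are twelve ordered pairs (missing user, decoder), and the layer delivers $\sigma$ for seven of them. Users 1 and 2 decode whichever other user is missing, and User 4 decodes when User 3 is missing.

*Layer B* shares two symbols through $F(z)=\sigma z^3+\sigma'z^2+S(2)z+S(1)$ and $Q_k=F(a_k)$. It is private by interpolation. User $k$ sends $\lambda_kF(a_k)(1,a_k)$. Put $c=\sum_k\lambda_ka_k^4$. If nobody is missing, the delivered sum is $(\sigma,\sigma'+c\sigma)$. If User $j$ is missing, the decoding of Example 1 yields $\sigma'+(c-a_j)\sigma$.

Use seven copies of Layer B and twelve copies of Layer A, the latter relabeled by the twelve even permutations of the users. These permutations carry any ordered pair of distinct users to any other exactly once, so every pair is served by seven copies of Layer A.

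The messages have length $26$, and the layers share $26$ symbols. In each of the $16$ cases $(\mathcal U_2,u)$, the decoder obtains $14$ independent linear forms in these symbols. It gets $7+7$ when a user is missing and $0+14$ otherwise.

Let the $26$ symbols be $\Phi N$, where $N\in\mathbb F^{14}$. Each case decodes $N$ provided that a certain determinant, a nonzero polynomial in the entries of $\Phi$, does not vanish. For large $\mathbb F$, one matrix $\Phi$ serves all $16$ cases. The result is a private linear sharing, so Lemma 1 gives a secure scheme with $R_2=26/14$. The remaining claims of Theorem 3 follow from (3) and Theorem 1.

## V. Converse Proofs

The bound $R_1\ge1$ was noted in Remark 1. For the second round, take $\mathcal U_1=[K]$ and write
$$\overline W=\sum_{k\in[K]}W_k,\qquad Y_k=Y_k^{[K]},\qquad \Sigma_{\mathcal A}=\sum_{k\in\mathcal A}Y_k .$$

**Lemma 2.** *Conditioned on any value $x$ of $X_{[K]}$, the following hold.*

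- **(P)** *$\overline W$ is uniform and independent of $V_{\mathcal B}$ whenever $|\mathcal B|\le T+1$.*
- **(C)** *$\overline W$ is a function of $(V_u,\Sigma_{\mathcal A})$ whenever $u\notin\mathcal A$ and $|\mathcal A|\ge U-1$.*

*Proof.* Property (C) is (1) with $\mathcal U_2=\mathcal A\cup\{u\}$. For (P), we may take $\mathcal B$ nonempty. Choose $j\notin\mathcal B$ and let $W'=\overline W-W_j$. Since $W_j$ is uniform and independent of $(W',V_{\mathcal B})$, so is $\overline W$. Constraint (2) for the surviving set $[K]\setminus\{j\}$ gives $I(\overline W;X_{[K]}\mid W',V_{\mathcal B})=0$. Hence $\overline W$ is independent of $(X_{[K]},V_{\mathcal B})$. ∎

From now on, all probabilities are conditioned on a fixed $x$. For $u\notin\mathcal A$ and $|\mathcal A|=U-1$, Lemma 2 gives
$$L=I(\overline W;\Sigma_{\mathcal A}\mid V_u)\le L_Y,\tag{6}$$
which settles the case $T=0$. Assume $T\ge1$ below.

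### A. Converse for Broadcast-Optimal Schemes

Let $\mathcal P,\mathcal Q,\mathcal G$ be disjoint, with $\mathcal P\neq\emptyset$, $|\mathcal P|+|\mathcal Q|=T+1$ and $|\mathcal G|=G$. Put $O=(V_{\mathcal P},Y_{\mathcal Q})$. By (P) and (C),
$$L=I(\overline W;Y_{\mathcal G}\mid O)=H(Y_{\mathcal G}\mid O)-H(Y_{\mathcal G}\mid\overline W,O).\tag{7}$$
Consequently,
$$\sum_{k\in\mathcal G}H(Y_k)\ge L\qquad\text{for every set $\mathcal G$ of size $G$.}\tag{8}$$

In a broadcast-optimal scheme, the average of the left side of (8) over $x$ is at most $L$. Equality therefore holds for every $x$ and every $\mathcal G$. Since $G<K$, it follows that $H(Y_k)=L/G$ for every $k$.

**Lemma 3.** *In a broadcast-optimal scheme, let $\mathcal P$ and $\mathcal C$ be disjoint, with $1\le|\mathcal P|\le T+1$.*

1. *If $|\mathcal P|+|\mathcal C|\le U$, then $V_{\mathcal P}$ and the $Y_k$, $k\in\mathcal C$, are mutually independent.*
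2. *If $|\mathcal P|+|\mathcal C|\ge T+1$, then $(\overline W,V_{\mathcal P},Y_{\mathcal C})$ determines $Y_{[K]}$.*

*Proof.* Since $H(Y_k)=L/G$, equation (7) forces $H(Y_{\mathcal G}\mid\overline W,O)=0$. It also forces $H(Y_k\mid O,Y_{\mathcal G\setminus\{k\}})=H(Y_k)$ for $k\in\mathcal G$.

For part 1, enlarge $\mathcal C$ to size $U-|\mathcal P|$. Any $k\in\mathcal C$ lies in $\mathcal G$ for some partition $\mathcal C=\mathcal Q\cup\mathcal G$, so $Y_k$ is independent of all the other listed variables together. For part 2, take $\mathcal Q\subseteq\mathcal C$. Every user outside $\mathcal P\cup\mathcal Q$ lies in some admissible $\mathcal G$. ∎

The main step concerns a set of $U-1$ senders. They do not know which other user will survive with them, so their sum must serve every possible partner.

**Lemma 4.** *In a broadcast-optimal scheme with $T\ge1$, let $|\mathcal C|=U-1$, and let $u,j\notin\mathcal C$ be distinct. Then $Y_j$ is a function of $(V_u,\Sigma_{\mathcal C})$.*

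*Proof.* An *outcome* means a value of $V_{[K]}$ of positive probability. Let outcomes $\omega,\omega'$ agree on $(V_u,\Sigma_{\mathcal C})$. By (C), they agree on $\overline W$. We must show that they agree on $Y_j$.

Fix $v\in\mathcal C$ and put $\mathcal C'=\mathcal C\setminus\{v\}$, so that $|\mathcal C'|=U-2\ge T$. Because $T\ge1$ and $U\ge3$, part 1 of Lemma 3 applies with $|\mathcal P|=2$. It provides three outcomes:

- $\omega_0$, with $(V_u,V_v)$ as in $\omega$ and $Y_j$ as in $\omega'$;
- $\omega_1$, with $(V_u,V_j)$ as in $\omega_0$ and $Y_{\mathcal C'}$ as in $\omega'$;
- $\omega_2$, with $(V_v,V_j)$ as in $\omega_0$ and $Y_{\mathcal C'}$ as in $\omega$.

The outcomes $\omega_1$ and $\omega'$ agree on $V_u$, $Y_j$ and $Y_{\mathcal C'}$. By (C) they agree on $\overline W$, and then by part 2 of Lemma 3 they agree on $\Sigma_{\mathcal C}$. The outcomes $\omega_2$ and $\omega$ agree on $Y_{\mathcal C}$ by construction.

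Hence $\omega_1$ and $\omega_2$ agree on $(V_j,\Sigma_{\mathcal C})$. Applying (C) with User $j$ as the decoder shows that they agree on $\overline W$.

It follows that $\omega_2$ and $\omega$ agree on $(\overline W,V_v,Y_{\mathcal C'})$. By part 2 of Lemma 3, they agree on $Y_j$. Therefore $Y_j(\omega)=Y_j(\omega_2)=Y_j(\omega_0)=Y_j(\omega')$. ∎

There are $D$ users outside $\mathcal C\cup\{u\}$. Let $\mathcal D$ consist of $m$ of them. By (C) and Lemma 4, the pair $(V_u,\Sigma_{\mathcal C})$ determines $(\overline W,Y_{\mathcal D})$. Thus
$$L_Y\ge H(\Sigma_{\mathcal C}\mid V_u)\ge H(Y_{\mathcal D}\mid V_u)+H(\overline W\mid V_u,Y_{\mathcal D})=\frac{mL}G+L .$$
The last step uses part 1 of Lemma 3 and (P), both valid because $m\le T$. This completes the proof of Theorem 1.

### B. Three Bounds for Arbitrary Schemes

A $(T,G,D)$ *additive sharing* of ratio $R=L_Y/L$ consists of a uniform $\overline W\in\mathbb F_q^L$ and shares $Y_1,\dots,Y_n\in\mathbb F_q^{L_Y}$, where $n=T+G+D$, such that:

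- any $T$ shares are jointly independent of $\overline W$;
- $\Sigma_{\mathcal A}$ determines $\overline W$ whenever $|\mathcal A|\ge T+G$.

By Lemma 2, conditioning further on a value of $V_K$ turns any scheme into such a sharing, with $R=R_2$. Write $J=G+D$.

*Grouping.* Let $\beta\geq 1$ be an integer with $\lfloor J/\beta\rfloor\ge\lceil G/\beta\rceil$. Condition on the values of $T-\beta\lfloor T/\beta\rfloor$ shares. From the remaining shares, form $\lfloor T/\beta\rfloor+\lfloor J/\beta\rfloor$ disjoint groups of size $\beta$, and replace each group by its sum. This gives an additive sharing of the same ratio, with
$$T'=\lfloor T/\beta\rfloor,\qquad G'=\lceil G/\beta\rceil,\qquad J'=G'+D'=\lfloor J/\beta\rfloor .\tag{9}$$

**Lemma 5.** *Every additive sharing satisfies the following.*

*(a) For positive integers $\beta\le D$ and $k\le T/\beta$,*
$$R\ge1+\frac1{\lceil G/\beta\rceil+\lceil G/(k\beta)\rceil}.$$

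*(b) If $G=1$ and $T\ge1$, then for every integer $1\le M\le D+1$,*
$$\frac1R\le\frac1M+\frac{\lceil\log_2M\rceil}T.$$

*(c) If $T\ge J$, then*
$$R\ge\frac JG\Big(1+\frac{J(J-1)}{2(T-J+1)}\Big)^{-1}.$$

*Proof of (a).* For $|\mathcal A|\ge T+G$, we have $H(\Sigma_{\mathcal A}\mid\overline W)\le L_Y-L$. Consider $k'\le k$ disjoint blocks $\mathcal C_i$, each of size at most $\beta$. Their sums are jointly independent of $\overline W$, and $\Sigma_{\mathcal C_i}=\Sigma_{[n]}-\Sigma_{[n]\setminus\mathcal C_i}$. Hence
$$H(\Sigma_{\mathcal C_1},\dots,\Sigma_{\mathcal C_{k'}})=H(\Sigma_{\mathcal C_1},\dots,\Sigma_{\mathcal C_{k'}}\mid\overline W)\le(k'+1)(L_Y-L).$$

Split $G$ shares into $\lceil G/\beta\rceil$ such blocks, and split the blocks into $\lceil G/(k\beta)\rceil$ batches of at most $k$. Given $T$ other shares, $\overline W$ is uniform and the block sums determine it. Their joint entropy is therefore at least $L$. Adding the displayed bound over the batches proves (a).

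*Proof of (b).* Let $c=\lceil\log_2M\rceil$. Take $M-1$ shares with indices above $T+1$, and split them into $c$ blocks of sizes $1,2,\dots,2^{c-2}$ and $M-2^{c-1}$. There are no blocks when $M=1$. Let $B$ be the tuple of block sums. For each $0\le a<M$, a sum $B_a$ of exactly $a$ of these shares is a function of $B$. For $0\le r\le T/M$, let $E_r$ be the sum of the last $rM$ of $Y_1,\dots,Y_{T+1}$, with $E_0=0$.

For $i\in[T+1]$, write $T+1-i=rM+a$ with $0\le a<M$. Then $E_r+B_a$ is a sum of $T+1-i$ shares, none with index in $[i]$. Together with $Y_{<i}$ it is independent of $\overline W$, and together with $Y_{\le i}$ it determines $\overline W$. Therefore
$$\begin{aligned}L&=I(\overline W;Y_i\mid Y_{<i},E_r+B_a)\\&\le I(\overline W,B,E_r;Y_i\mid Y_{<i})\\&=I(\overline W,B;Y_i\mid Y_{<i})+I(E_r;Y_i\mid Y_{<i},\overline W,B).\end{aligned}$$

Now sum over $i$. By the chain rule, the first terms total at most $L+cL_Y$. For each $r\ge1$, the second terms with that value of $r$ total at most $H(E_r)\le L_Y$. Thus $(T+1)L\le L+(c+T/M)L_Y$, which is (b).

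*Proof of (c).* Relabel the shares by a uniformly random permutation, and average every entropy over it. The averages obey the usual inequalities and are invariant under renaming the indices. In particular, $\eta_i=H(Y_i\mid Y_{<i})$ is nonincreasing in $i$ and is at most $L_Y$.

Fix $0\le b\le T-J$, and let $E$ be the sum of the last $T-b$ shares, whose indices exceed $b+J$. For $j\in[J]$, put
$$\psi_j=H(Y_{b+j}\mid Y_{<b+j},E,\overline W).$$
By symmetry, $\psi_j$ is nonincreasing in $j$. The pair $(Y_{\le b},E)$ is independent of $\overline W$, while $(Y_{\le b+G},E)$ determines it. So
$$\sum_{j=1}^G\psi_j=H(Y_{b+1},\dots,Y_{b+G}\mid Y_{\le b},E)-L\le G\eta_{b+1}-L .$$
Monotonicity then gives $\sum_{j=1}^J\psi_j\le J(\eta_{b+1}-L/G)$.

On the other hand, $Y_{\le b+J}$ is independent of $\overline W$, because $b+J\le T$. Hence
$$\sum_{j=1}^J(\eta_{b+j}-\psi_j)=I(Y_{b+1},\dots,Y_{b+J};\overline W,E\mid Y_{\le b})\le H(E)\le L_Y .$$
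Combining the two bounds,
$$\frac{JL}G\le L_Y+\sum_{j=1}^J(\eta_{b+1}-\eta_{b+j}).$$

Sum this over the $T-J+1$ values of $b$. For each $j$, the differences telescope to at most $\eta_1+\dots+\eta_{j-1}\le(j-1)L_Y$. This proves (c). ∎

### C. Converse for Theorem 2

The first lower bound in (3) is Lemma 5(a) with $\beta=m$ and $k=1$. The second is trivial for $\mu=0$. For $\mu\ge1$, group with $\beta=G$, so that $G'=1$ and $T',D'\ge\mu$. Then apply Lemma 5(b) with $M=\mu+1$.

For (4), the hypothesis implies $T/D\to\infty$, so eventually $m=D$ and (3) gives the upper bound. It suffices to prove the lower bound along subsequences on which $D/G\to\gamma\in[0,\infty]$.

*Case $\gamma=0$.* Apply Lemma 5(a) with $\beta=D$ and $k=\lfloor T/D\rfloor\to\infty$. The denominator is $(1+o(1))G/D$, as required.

*Case $\gamma=\infty$.* Group with $\beta=G$, and apply Lemma 5(b) with $M=\lfloor D/G\rfloor+1$. By the hypothesis,
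$$\frac1{R_2^*}\le\frac1M+\frac{\lceil\log_2M\rceil}{\lfloor T/G\rfloor}=(1+o(1))\frac GD .$$
Since $D/G\to\infty$, this gives (4).

*Case $0<\gamma<\infty$.* Fix an integer $\kappa>2/\gamma$, and group with $\beta=\lceil G/\kappa\rceil$. In (9), $J'\le\kappa J/G$ stays bounded and $T'\ge\lfloor T/G\rfloor\to\infty$. Also,
$$\frac{J'}{G'}\ge\frac{J-\beta+1}{G+\beta-1}\ge\frac{J-G/\kappa}{G+G/\kappa}\longrightarrow\frac{1+\gamma-1/\kappa}{1+1/\kappa}>1 .$$
The grouping is thus eventually admissible, and Lemma 5(c) bounds $\liminf R_2^*$ below by this limit. Letting $\kappa\to\infty$ gives $\liminf R_2^*\ge1+\gamma$. This completes the proof of Theorem 2.

## VI. Conclusion

DSA with dropouts can be run with two network sums, at rates $1$ and $1+\min\{T,K-U\}/(U-T-1)$, using the keys of the broadcast scheme. These rates are exactly optimal among broadcast-optimal schemes. Among all schemes, the second-round rate is optimal within a logarithmic factor, and asymptotically optimal when colluders outnumber dropouts by more than a logarithmic factor.

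Example 2 shows that messages of higher entropy can shorten the sum. It remains open whether this saving is limited to a constant factor or whether the logarithm in (3) is necessary.

## References

[1] Z. Li, X. Zhang, Y. Zhao, H. Yu, and G. Caire, "Information-theoretic decentralized secure aggregation with user dropouts," arXiv:2605.22261, 2026.

[2] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

[3] Y. Zhao and H. Sun, "Information theoretic secure aggregation with user dropouts," *IEEE Trans. Inf. Theory*, 2022.

[4] J. So et al., "LightSecAgg: A lightweight and versatile design for secure aggregation in federated learning," *MLSys*, 2022.

[5] X. Zhang, Z. Li, S. Li, K. Wan, D. W. K. Ng, and G. Caire, "Information-theoretic secure aggregation in decentralized networks," arXiv:2601.17970, 2026.

[6] T. Vogels, S. P. Karimireddy, and M. Jaggi, "PowerSGD: Practical low-rank gradient compression for distributed optimization," *NeurIPS*, 2019.

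[7] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[8] Z. Li, Y. Zhao, X. Zhang, and G. Caire, "On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience," arXiv:2603.19705, 2026.

[9] J. Zhu, K. Wan, and G. Caire, "Fundamental limits of information-theoretic secure aggregation with user dropouts in federated learning," arXiv:2610.25743, 2026.

[10] M. Ball, A. Çakan, and T. Malkin, "Linear threshold secret-sharing with binary reconstruction," *ITC*, 2021.

[11] B. Applebaum, O. Nir, and B. Pinkas, "How to recover a secret with $O(n)$ additions," *CRYPTO*, 2023.

[12] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[13] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, 2008.

[14] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, 1997.
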